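\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\par\medskip\refstepcounter{algo}\label{#1}\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{\smallskip
  {\bf Algorithm \thealgo: #2}\par\smallskip #3\smallskip}}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\epsmin}{\epsilon_{\min}}
\newcommand{\Dt}{\Delta t}
\newcommand{\barDt}{\overline{\Delta t}}
\newcommand{\ii}[1]{\{1,\ldots,#1\}}
\newcommand{\al}[1]{{\small\sf #1}}

\title{Trust-region algorithms with mostly corrupted evaluations:
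probabilistic complexity and a sharp threshold at one third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The computation of approximate minimizers of any order $q\ge1$ is considered
for smooth nonconvex functions whose values and derivatives are accurate only
with some probability, and are otherwise chosen by an adversary. It is proved
that $\calO(\epsilon^{-(q+1)}|\log\epsilon|^{1+o(1)})$ evaluations suffice, in
expectation, to reach an $\epsilon$-approximate minimizer if models are
accurate with any fixed positive probability and function values with
probability above $1/3$. Nothing is assumed about the size, sign or moments of
the remaining errors. The logarithmic factor disappears when the probability
for function values exceeds $1/2$. The constant $1/3$ cannot be lowered: when
values and derivatives are exact with probability $1/3$, every algorithm needs
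$2^{\Omega(1/\epsilon)}$ evaluations in the worst case, even at first order.
\end{abstract}

\section{Introduction}

We study the evaluation complexity of the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is smooth and possibly nonconvex, and where \emph{every evaluation of
$f$ or of its derivatives may be arbitrarily wrong with a fixed probability}. We
have two aims. The first is to show that approximate minimizers of arbitrary
order can be reached almost as fast as by a noise-free trust-region method, even
when most evaluations of both kinds are wrong. The second is to locate the
probability at which this ceases to be true.

Our starting point is the work of Bellavia, Gurioli, Morini and Toint
\cite{BGMT}, who adapted the deterministic method of \cite{CGT-TR} to random
noise. Their main result \cite[Theorem~3.7]{BGMT} states that their
\al{TR$q$NE} algorithm reaches an approximate minimizer of order $q$, with
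tolerances $\epsilon_1,\ldots,\epsilon_q$, after
$\calO((\min_j\epsilon_j)^{-(q+1)})$ iterations in expectation. It makes two
assumptions on the noise. The probabilities $\alpha_*$ of an accurate model and
$\gamma_*$ of an accurate function estimate must satisfy
$\alpha_*\gamma_*>1/2$. In addition, steps accepted because of an inaccurate
function estimate must not increase $f$ on average.

Other analyses also rely on fairly trustworthy function values. These are exact
in \cite{BSV,CS,GRVZ}. The first-order STORM method \cite{CMS,BCMS} tolerates
arbitrary failures if they are rare enough, and its second-order version
\cite{BCMS} further requires control of the expected error in the values. The
high-probability bounds of \cite{CBS} assume bounded or subexponential errors
in the values. Closest to our purpose is the first-order framework of
Scheinberg and Xie \cite{SX}, where accurate iterations may have probability
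below $1/2$, but where the errors in the values must be bounded or have bounded
moments. Liu and Roberts \cite{LR} remove failures of any size by taking
medians, which requires a majority of correct values. A recent survey of noisy
oracles is \cite{BCS}. When correct data are in the minority, it is customary
to ask for a short list of answers, one of which is good \cite{CSV}. Such lists
are obtained in \cite{DKPT} for first-order stochastic optimization when the
gross noise is independent of the query point.

We replace the condition $\alpha_*\gamma_*>1/2$ by
\begin{equation}\label{threshold}
\alpha_*>0,\qquad \gamma_*>1/3,
\end{equation}
and we drop the condition on the average effect of wrong estimates. The wrong
answers may depend on the query point and on the whole history. Our results are
as follows.
\begin{itemize}
\item Under \eqref{threshold}, the expected number of evaluations is
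$\calO(E\log E\,(\log\log E)^{q+1})$, where $E=\max_j\epsilon_j^{-(j+1)}$. It
is $\calO(E)$ if $\gamma_*>1/2$, a range containing every pair
$(\alpha_*,\gamma_*)$ allowed in \cite{BGMT}. These bounds do not depend on
$n$, and no problem constant needs to be known (Theorem~\ref{main-th}). If all
orders must share one optimality radius, they hold with
$E=(\min_j\epsilon_j)^{-(q+1)}$.
\item If bounds on the problem constants are known, the method stops with at
most four points, one of which is an approximate minimizer with high
probability (Theorem~\ref{list-th}).
\item If $\alpha_*=\gamma_*=1/3$, every algorithm needs
$2^{\Omega(1/\epsilon_1)}$ evaluations in the worst case
(Theorem~\ref{lower-th}).
\end{itemize}
We know of no earlier polynomial bound for \eqref{problem} that allows both
values and derivatives to be adversarial more than half of the time. Our
algorithms differ from \al{TR$q$NE}, and accuracy of function values is measured
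by an absolute tolerance. Section~\ref{prob-s} compares the two settings.

The reason for the threshold is the following. If $\gamma_*>1/3$, sampling
leaves two possible values of $f$ at each point, and smoothness then leaves only
two possible shapes of $f$ near an iterate. They may recommend different steps,
so the search may have to split. But a split is needed only if \emph{both}
shapes confirm that the current value is low. The value then really is low, and
all other branches can be abandoned. Two branches are thus always enough. With a
third possible answer, the search can be made to split again and again without
any progress being confirmed.

Several tools are borrowed. The step computation is that of
\cite{BGMT,CGT-TR}, and order-dependent radii appear in \cite{CGT-strong,GRV}.
Tournaments with increasing numbers of repetitions, and random walks that undo
their last move, were used for noisy selection and search by Feige, Raghavan,
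Peleg and Upfal \cite{FRPU}. That few polynomials can fit a short list of values
at many points is a basic idea of list decoding \cite{ALRS}. Lower bounds that
hide a path in a background flow go back to \cite{HPV,Vav}. As in \cite{BGMT},
we count evaluations only, and ignore the cost of the subproblems, which may be
hard when $q>2$.

Section~\ref{algo-s} describes the main algorithm and the noise model, and
Section~\ref{analysis-s} proves the upper bounds. The lower bound is the subject
of Section~\ref{lower-s}. Open questions are listed in Section~\ref{concl-s}.

\medskip\noindent
{\bf Basic notations.} The symbol $\|\cdot\|$ stands for the Euclidean norm of
a vector and for the induced norm $\max_{\|v\|=1}|A[v]^j|$ of a symmetric
tensor $A$ of order $j$. The $j$-th derivative of $f$ is $\nabla_x^jf$, and an
overbar marks a noisy quantity. We write $\epsmin=\min_j\epsilon_j$. Ties and
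free choices in the algorithms are resolved by fixed measurable rules.

\section{A trust-region method for problems with randomly corrupted function
values and derivatives}\label{algo-s}

Our assumptions on the objective function are those of \cite{BGMT}.
\begin{description}
\item[AS.1] $f\in C^q(\R^n)$ and there is a constant $\vartheta_f\ge1$ such that
$\|\nabla_x^jf(x)-\nabla_x^jf(y)\|\le\vartheta_f\|x-y\|$ for all $x,y\in\R^n$
and $j\in\ii{q}$.
\item[AS.2] There is a constant $\flow$ such that $f\ge\flow$ on $\R^n$.
\end{description}
The starting point is $x_0$, and $\Delta_0=f(x_0)-\flow$. Define the Taylor
polynomials and their decrements by
\[
t_{f,j}(x,s)=f(x)+\sum_{\ell=1}^j\frac1{\ell!}\nabla_x^\ell f(x)[s]^\ell,
\qquad \Dt_{f,j}(x,s)=f(x)-t_{f,j}(x,s).
\]
By Taylor's theorem, AS.1 gives
\begin{equation}\label{taylor}
|f(x+s)-t_{f,j}(x,s)|\le\frac{\vartheta_f}{(j+1)!}\|s\|^{j+1}
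\qquad(j\in\ii{q}).
\end{equation}
Let $\epsilon,\delta\in(0,1]^q$. Following \cite{CGT-strong,CGT-TR,BGMT}, we
call $x$ an \emph{$(\epsilon,\delta)$-approximate minimizer} of order $q$ if
\begin{equation}\label{approx-min}
\phi_{f,j}^{\delta_j}(x):=\max_{\|d\|\le\delta_j}\Dt_{f,j}(x,d)
\le\epsilon_j\frac{\delta_j^j}{j!}\qquad(j\in\ii{q}).
\end{equation}
For $j=1$, this says that $\|\nabla_x^1f(x)\|\le\epsilon_1$.

Our radii have the form $\delta_j=r\theta_j$ with $r\in(0,1]$. The positive
numbers $\theta_j$ and a further number $\mu$ are fixed throughout, and satisfy
\begin{equation}\label{theta}
\theta_j\le\epsilon_j,\qquad \theta_j^{q+1}\le\mu\le\theta_j^{j+1}
\qquad(j\in\ii{q}).
\end{equation}
Two choices are of interest:
\begin{equation}\label{choices}
{\rm(a)}\quad \theta_j=\epsmin,\quad \mu=\epsmin^{q+1};
\qquad\qquad
{\rm(b)}\quad \mu=\min_j\epsilon_j^{j+1},\quad\theta_j=\mu^{1/(j+1)}.
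\end{equation}
Choice (a) uses one radius for all orders, as \al{TR$q$NE} does. Choice (b)
allows one radius per order, as the definitions in \cite{CGT-strong,CGT-TR} do.

Information on $f$ comes from two kinds of \emph{calls}. A \emph{value call} at
$x$ with tolerance $\zeta>0$ returns a real number $\overline f(x)$. A
\emph{model call} at $(x,r)$ returns estimates of the derivatives at $x$ and a
step computed from them by Algorithm~\ref{step-a}. There, $\varsigma\in(0,1]$
and $\nu\in(0,1)$ are fixed constants, and $\barDt_{f,j}$ is the decrement built
from the estimated derivatives.

\algo{step-a}{The model call \al{STEP}$(x,r)$}{
Set $\delta_j=r\theta_j$. For $j=1,\ldots,q$, obtain
$\overline{\nabla_x^jf}(x)$ and find $d_j$ such that $\|d_j\|\le\delta_j$ and
$\barDt_{f,j}(x,d_j)\ge\varsigma\max_{\|d\|\le\delta_j}\barDt_{f,j}(x,d)$.
Leave the loop as soon as
\begin{equation}\label{test}
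\barDt_{f,j}(x,d_j)>\frac{\varsigma\epsilon_j}{1+\nu}\,\frac{\delta_j^j}{j!}.
\end{equation}
Let $J$ be the last index examined, and return $s=d_J$.}

We shall use the quantities
\begin{equation}\label{constants}
\kappa_s=\varsigma\,\frac{1-\nu}{1+\nu},\qquad
\kappa_q=9+8\,\frac{(6q)^q}{q!},\qquad
g(r)=\frac{\kappa_s\,\mu\,r^q}{2\,q!}.
\end{equation}
The algorithms below also depend on three \emph{guesses} $\vartheta\ge1$,
$\alpha\in(0,1]$ and $\gamma\in(\frac13,1]$, for $\vartheta_f$ and for the two
probabilities of accuracy. The need for good guesses is removed at the end of
Section~\ref{analysis-s}. For $i\ge1$, let $m_i$ be the smallest integer
congruent to $2$ modulo $3$ such that
\begin{equation}\label{mi}
m_i\ge\frac{\alpha2^i+\ln(54q/\alpha)}{2(\gamma-\frac13)^2}.
\end{equation}
Given the answers to $m=3k-1$ value calls at one point, we call the $k$-th and
$2k$-th smallest of them the \emph{tertiles} at that point.

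Our first subroutine turns tertiles into two descriptions of $f$ on a small set
of points. The second uses these to reduce $2^i$ trial points to two. Both take
$r$ and $\zeta$ from the main algorithm.

\algo{prof-a}{\al{PROFILES}$(Y,i)$, for a set $Y$ of at most four points}{
\begin{description}
\item[Step 1: Sampling.] The \emph{nodes} are the points
$y+\frac{l}{3q}(y'-y)$ with $y,y'\in Y$ and $l\in\{0,\ldots,3q\}$. At each node,
compute the tertiles of $m_i$ value calls with tolerance $\zeta$.
\item[Step 2: Consistency.] A \emph{selection} $\pi$ assigns to each node one of
its tertiles. It is \emph{admissible} if, for all distinct $y,y'\in Y$, some
polynomial $P$ of degree at most $q$ satisfies
\[
\big|\pi\big(y+\tfrac{l}{3q}(y'-y)\big)-P\big(\tfrac{l}{3q}\big)\big|\le2\zeta
\qquad(l=0,\ldots,3q).
\]
\item[Step 3: Output.] Return an admissible selection $\pi_1$ and an admissible
selection $\pi_2$ maximizing $\max_{y\in Y}|\pi_2(y)-\pi_1(y)|$. If no selection
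is admissible, return any two selections.
\end{description}}

\algo{tour-a}{\al{TOURNAMENT}$(x,i)$}{
If $i=0$, return $\{x+s\}$, where $s=\mbox{\al{STEP}}(x,r)$.

Otherwise, run \al{TOURNAMENT}$(x,i-1)$ twice, let $Y$ be the union of the two
outputs, and compute $(\pi_1,\pi_2)=\mbox{\al{PROFILES}}(Y,i)$. Return
$\{y_1,y_2\}$, where $y_a$ minimizes $\pi_a$ on $Y$.}

There are at most $4+6(3q-1)<18q$ nodes. The number of selections is therefore
bounded in terms of $q$, and admissibility is decided by small linear programs.

The main algorithm is named \al{TR$q$2H} because it follows two hypotheses at a
time. It keeps a list of at most two entries. Each entry is a point marked
either \emph{active} or \emph{frozen}, and entries are counted with
multiplicity.

\algo{main-a}{The \al{TR$q$2H} algorithm}{
\begin{description}
\item[Step 0: Initialization.] The guesses, an integer $T\ge1$ and
$\tau\in(0,\frac14]$ are given. Set
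\begin{equation}\label{params}
\begin{gathered}
h=\Big\lceil\log_2\frac{2\ln(9T/\tau)}{\alpha}\Big\rceil,\qquad
r=\frac{\kappa_s}{2^{q+3}\kappa_q(h+2)\vartheta},\\
g=g(r),\qquad \xi=\frac{g}{4h+8},\qquad\zeta=\frac{\xi}{\kappa_q}.
\end{gathered}
\end{equation}
Compute the tertiles of $m_h$ value calls at $x_0$ with tolerance $\zeta$. For
each of the two tertiles $w$, make one \emph{pass}: set $v_0=w+\zeta$, let the
list $L_0$ consist of the active entry $x_0$, and perform Steps 1--3 for
$k=0,\ldots,T-1$.
\item[Step 1: Trial points.] For each active entry $x$ of $L_k$, compute
\[
Y_x=\mbox{\al{TOURNAMENT}}(x,h),\qquad
(\pi_1^x,\pi_2^x)=\mbox{\al{PROFILES}}(Y_x\cup\{x\},h).
\]
\item[Step 2: Acceptance.] Set $v_{k+1}=v_k-g/2$. For each active entry $x$ and
each $a\in\{1,2\}$ such that $\pi_a^x(x)\le v_k+\xi$, create one
\emph{successor} of $x$ as follows. Let $y$ minimize $\pi_a^x$ on $Y_x$. If
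$\pi_a^x(y)\le v_{k+1}-\xi$, the successor is $y$, marked active. Otherwise it
is $x$, marked frozen.
\item[Step 3: List update.] If some entry has two successors, choose one such
entry and let $L_{k+1}$ consist of its successors only. Otherwise, let $L_{k+1}$
consist of all successors and of the frozen entries of $L_k$.
\item[Step 4: Output.] After both passes, return the points of the two lists
$L_T$.
\end{description}}

Step~3 keeps the length of every list at most two, so at most four points are
returned.

\subsection{The probabilistic setting}\label{prob-s}

A value call is \emph{accurate} if $|\overline f(x)-f(x)|\le\zeta$. A model call
is \emph{accurate} if
\begin{equation}\label{acc-model}
\phi_{f,j}^{\delta_j}(x)\le\frac{1+\nu}{\varsigma}\,\barDt_{f,j}(x,d_j)
\quad(j\in\ii{J})
\qquad\mbox{and}\qquad
\Dt_{f,J}(x,s)\ge(1-\nu)\barDt_{f,J}(x,s).
\end{equation}
Number all calls $1,2,\ldots$ in the order in which they are made. Let
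$(\calA_t)_{t\ge0}$ be a filtration such that the kind and the arguments of call
$t$ are $\calA_{t-1}$-measurable and its answer is $\calA_t$-measurable.
\begin{description}
\item[AS.3] There are $\alpha_*,\gamma_*\in(0,1]$ such that, for every $t$,
$\prob[\mbox{call $t$ is accurate}\mid\calA_{t-1}]$ is at least $\alpha_*$ if
call $t$ is a model call, and at least $\gamma_*$ if it is a value call.
\end{description}
The guesses are \emph{valid} if $\vartheta\ge\vartheta_f$, $\alpha\le\alpha_*$
and $\gamma\le\gamma_*$. We comment on AS.3.
\begin{itemize}
\item It requires neither independence nor stationarity, and says nothing about
inaccurate answers.
\item Condition \eqref{acc-model} is the event $\mathcal M_k$ of \cite{BGMT},
with the upper bound on the exact decrement omitted.
\item In \cite{BGMT}, the error in a difference of two values is compared with
the predicted decrease, for which the analysis guarantees a size of order
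$\epsmin^{q+1}$. We instead use a tolerance fixed for the whole run, of order
$\mu/h^{q+1}$ in Algorithm~\ref{main-a} and of order $\mu$ in
Section~\ref{half-s}. This is the same scale up to the factor $h^{q+1}$, but it
is not relaxed when a large decrease is predicted. Hence AS.3 is not a formal
consequence of the assumption in \cite{BGMT}, which concerns the run of one
particular algorithm.
\item Value calls may equally well estimate $f(x)-f(x_0)$, since $f$ can be
replaced by this function.
\end{itemize}
Every subroutine starts at a stopping time of $(\calA_t)$. The probability
bounds below are understood conditionally on everything that precedes this
time. Their proofs use only AS.3, so they remain true when calls made for other
purposes are interleaved.

Let $I_1,\ldots,I_m$ be the indicators of accuracy of $m$ value calls, and let
$0<c<\gamma\le\gamma_*$. By Hoeffding's lemma \cite{Hoef}, the conditional mean
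of each $e^{-zI_l}$ with $z>0$ is at most
$1-\gamma+\gamma e^{-z}\le e^{-z\gamma+z^2/8}$. Markov's inequality with
$z=4(\gamma-c)$ then gives
\begin{equation}\label{hoeffding}
\prob[I_1+\cdots+I_m\le cm]\le e^{-2m(\gamma-c)^2}.
\end{equation}
For $i\ge0$, define
\[
p_i=\exp\big(-\tfrac12\alpha(2^i+1)\big).
\]

\begin{lemma}\label{tert-l}
Suppose that AS.3 holds and $\gamma\le\gamma_*$. With probability at least
$1-\alpha p_i/(54q)$, one of the tertiles of $m_i$ value calls at $x$ with
tolerance $\zeta$ is within $\zeta$ of $f(x)$.
\end{lemma}

\begin{proof}
Write $m_i=3k-1$. In the sorted sample, the answers lying in
$[f(x)-\zeta,f(x)+\zeta]$ occupy consecutive positions. Any $k$ consecutive
positions among $1,\ldots,3k-1$ include $k$ or $2k$. The conclusion can
therefore fail only if at most $k-1\le m_i/3$ calls are accurate. By
\eqref{hoeffding} and \eqref{mi}, this has probability at most
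$\alpha e^{-\alpha2^i}/(54q)\le\alpha p_i/(54q)$.
\end{proof}

\section{Worst-case evaluation complexity}\label{analysis-s}

As in \cite{BGMT}, complexity is measured by a hitting time. We define
\begin{equation}\label{Neps}
N_\epsilon=\inf\left\{t\ge1\ \Big|\
\begin{array}{l}\mbox{call $t$ is a model call at some $(x,r)$, and}\\
\mbox{$x$ is an $(\epsilon,r\theta)$-approximate minimizer}\end{array}\right\}.
\end{equation}
All calls are counted here, including repeated ones. When $r$ is clear from the
context, we simply say that $x$ is an approximate minimizer. We begin with the
decrease produced by an accurate model, a variant of
\cite[Lemmas~3.1--3.3]{BGMT}.

\begin{lemma}\label{step-l}
Suppose that AS.1 holds and $r\le\kappa_s/\vartheta_f$. If a model call at
$(x,r)$ is accurate and $x$ is not an approximate minimizer, then
$f(x+s)\le f(x)-g(r)$.
\end{lemma}

\begin{proof}
If \eqref{test} failed for every $j$, then $J=q$ and the first part of
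\eqref{acc-model} would give \eqref{approx-min}. Hence \eqref{test} holds for
$j=J$, and the second part of \eqref{acc-model} yields
$\Dt_{f,J}(x,s)\ge\kappa_s\epsilon_J\delta_J^J/J!$. Since
$\vartheta_f\delta_J\le\vartheta_fr\epsilon_J\le\kappa_s\epsilon_J$ and
$J+1\ge2$, the error in \eqref{taylor} is at most half of this lower bound.
Finally, \eqref{theta} and $r\le1$ give
$\epsilon_J\delta_J^J/J!\ge\theta_J^{J+1}r^J/J!\ge\mu r^q/q!$.
\end{proof}

\subsection{Bounding the expected number of evaluations when
\boldmath$\gamma_*>1/3$}\label{third-s}

In this subsection, AS.1--AS.3 hold, the guesses are valid and the parameters
are given by \eqref{params}. In particular, Lemma~\ref{step-l} applies. Let
$\delta_{\max}=\max_j\delta_j$. Every point returned by \al{TOURNAMENT}$(x,i)$
is within $\delta_{\max}$ of $x$, whatever the answers to the calls. Every set
passed to \al{PROFILES} thus has diameter at most $2\delta_{\max}$. By
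\eqref{theta} and \eqref{params},
\begin{equation}\label{small-taylor}
\frac{\vartheta_f(2\delta_{\max})^{q+1}}{(q+1)!}
\le2^q\vartheta r\,\frac{\mu r^q}{q!}
=\frac{g}{4\kappa_q(h+2)}=\zeta.
\end{equation}

Lemma~\ref{tert-l} leaves one binary choice at each node. The next lemma shows
that all these choices reduce to a single one.

\begin{lemma}\label{prof-l}
Let $Y$ have diameter at most $2\delta_{\max}$. With probability at least
$1-\alpha p_i/3$, the output of \al{PROFILES}$(Y,i)$ satisfies
\begin{equation}\label{correct}
\max_{y\in Y}|\pi_a(y)-f(y)|\le\xi\qquad\mbox{for some }a\in\{1,2\}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{tert-l} and a union bound over fewer than $18q$ nodes, with the
stated probability there is a selection $\pi_*$ that is within $\zeta$ of $f$ at
every node. We work on this event. The selection $\pi_*$ is admissible, as is
seen by taking $P(t)=t_{f,q}(y,t(y'-y))$ and using \eqref{taylor} and
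\eqref{small-taylor}.

Put $\Lambda=(6q)^q/q!$ and $\eta=4(\Lambda+1)\zeta$. We first prove the
following claim.
\begin{quote}
$(*)$ Given three admissible selections and points $y,y'\in Y$, two of the
selections differ by at most $\eta$ at both $y$ and $y'$.
\end{quote}
At each node there are only two tertiles, so two of the three selections
coincide. This proves $(*)$ when $y=y'$. Otherwise, consider the $3q+1$ nodes
generated by $y$ and $y'$. As there are three pairs of selections, some pair
coincides at $q+1$ of these nodes, with parameters $t_0<\cdots<t_q$, say. The
polynomials $P$ and $P'$ associated with this pair differ by at most $4\zeta$ at
each $t_l$. Since $|t_l-t_{l'}|\ge|l-l'|/(3q)$, Lagrange's formula gives, for
$t\in[0,1]$,
\[
|P(t)-P'(t)|\le4\zeta\sum_{l=0}^q\prod_{l'\ne l}\frac{|t-t_{l'}|}{|t_l-t_{l'}|}
\le4\zeta\sum_{l=0}^q\frac{(3q)^q}{l!\,(q-l)!}=4\Lambda\zeta.
\]
Each selection is within $2\zeta$ of its polynomial at $t=0$ and $t=1$, and
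$(*)$ follows.

Now measure distances between selections in the maximum norm on $Y$. Suppose
that $\pi_*$ is at distance more than $2\eta$ from both $\pi_1$ and $\pi_2$. By
the choice of $\pi_2$, there is then a $y\in Y$ with
$|\pi_1(y)-\pi_2(y)|>2\eta$. At this point, $\pi_*$ differs by more than $\eta$
from one of $\pi_1,\pi_2$. Choose $y'\in Y$ where it differs by more than
$2\eta$ from the other. Every pair among $\pi_*,\pi_1,\pi_2$ now differs by more
than $\eta$ at $y$ or at $y'$, which contradicts $(*)$. Hence some $\pi_a$ is
within $2\eta$ of $\pi_*$, and so within $2\eta+\zeta=\kappa_q\zeta=\xi$ of $f$
on $Y$.
\end{proof}

We next show that the tournament makes a good trial point very likely, although
it retains only two points.

\begin{lemma}\label{tour-l}
If $x$ is not an approximate minimizer, then with probability at least $1-p_i$
the output of \al{TOURNAMENT}$(x,i)$ contains a point $y$ such that
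\begin{equation}\label{tour-dec}
f(y)\le f(x)-g+2i\xi.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $i$. For $i=0$, Lemma~\ref{step-l} and AS.3 bound the
probability of failure by $1-\alpha\le e^{-\alpha}=p_0$.

Let $i\ge1$. The bound for the second recursive run holds conditionally on the
first, so both fail with probability at most $p_{i-1}^2=p_ie^{-\alpha/2}$.
Suppose that one of them succeeds and that \eqref{correct} holds for the index
$a$. Then
\[
f(y_a)\le\pi_a(y_a)+\xi\le\min_{y\in Y}f(y)+2\xi\le f(x)-g+2(i-1)\xi+2\xi.
\]
By Lemma~\ref{prof-l}, the probability of failure is therefore at most
$p_i(e^{-\alpha/2}+\alpha/3)$. The last factor is convex in $\alpha$ and at most
one for $\alpha=0$ and $\alpha=1$, hence at most one on $[0,1]$.
\end{proof}

We can now analyze one run of the main algorithm.

\begin{theorem}\label{list-th}
Suppose that AS.1--AS.3 hold and that the guesses are valid. The \al{TR$q$2H}
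algorithm always makes at most
\begin{equation}\label{cost}
C_q\,\frac{T\,h\,\ln(9T/\tau)}{\alpha\,(3\gamma-1)^2}
\end{equation}
calls, where $C_q$ depends only on $q$. If
\begin{equation}\label{horizon}
T\ge1+2\Delta_0/g,
\end{equation}
then, with probability at least $1-\tau$, one of the (at most four) points
returned is an $(\epsilon,r\theta)$-approximate minimizer at which a model call
has been made.
\end{theorem}

\begin{proof}
The two passes process at most $4T$ active entries. Each costs $2^h$ model calls
and at most $18q(m_h+\sum_{i=1}^h2^{h-i}m_i)$ value calls. By the definition of
$m_i$,
\[
m_h\le\sum_{i=1}^h2^{h-i}m_i
\le2^h\left(3+\frac{9\,(\alpha h+\ln(54q/\alpha))}{2(3\gamma-1)^2}\right).
\]
Since $\ln(1/\alpha)\le h$ and $2^h\le4\ln(9T/\tau)/\alpha$, and since Step~0
costs $m_h$ calls, we obtain \eqref{cost}.

Consider the event on which the following three statements hold: one tertile of
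Step~0 is within $\zeta$ of $f(x_0)$; each set $Y_x$ of Step~1 contains a point
satisfying \eqref{tour-dec} with $i=h$, unless $x$ is an approximate minimizer;
and each pair $(\pi_1^x,\pi_2^x)$ of Step~1 satisfies \eqref{correct} on
$Y_x\cup\{x\}$. The choice of $h$ gives $p_h\le\tau/(9T)$. By
Lemmas~\ref{tert-l}, \ref{prof-l} and \ref{tour-l}, the event has probability at
least $1-(8T+1)p_h\ge1-\tau$. We work on this event, and consider a pass for
which
\[
f(x_0)\le v_0\le f(x_0)+2\zeta.
\]

Say that an entry $x$ is \emph{sound at stage $k$} if it is active and
$f(x)\le v_k$, or if it is frozen and is an approximate minimizer. For an active
entry $x$ of $L_k$, let $\pi$ be one of $\pi_1^x,\pi_2^x$ that satisfies
\eqref{correct}. We claim that
\begin{equation}\label{claim}
\mbox{if $\pi$ creates a successor of $x$, then this successor is sound at stage
$k+1$.}
\end{equation}
This claim does not assume that $x$ is sound. To prove it, note that the
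creation of a successor implies $f(x)\le\pi(x)+\xi\le v_k+2\xi$. Let $y$
minimize $\pi$ on $Y_x$. If the successor is active, then
$f(y)\le\pi(y)+\xi\le v_{k+1}$, as required. If $x$ is not an approximate
minimizer, then
\[
\pi(y)\le\min_{Y_x}f+\xi\le f(x)-g+(2h+1)\xi
\le v_k-g+(2h+3)\xi=v_{k+1}-\xi,
\]
because $(2h+4)\xi=g/2$, and so the successor is active. A frozen successor is
therefore an approximate minimizer. This proves \eqref{claim}.

We now show by induction that $L_k$ contains an entry that is sound at stage
$k$. This holds for $k=0$. If Step~3 selects an entry with two successors, one
of them is created by a selection satisfying \eqref{correct}, and is sound by
\eqref{claim}. Otherwise, take a sound entry $x$ of $L_k$. If it is frozen, it
is kept and stays sound. If it is active, then
$\pi(x)\le f(x)+\xi\le v_k+\xi$. Thus $\pi$ creates a successor, which belongs
to $L_{k+1}$ and is sound by \eqref{claim}. The induction is complete.

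Finally, \eqref{horizon} and $2\zeta<g/2$ give
$v_T\le f(x_0)+2\zeta-Tg/2<\flow$. By AS.2, no active entry is sound at stage
$T$. So $L_T$ contains a frozen entry that is an approximate minimizer. Model
calls were made at this point in the iteration that froze it.
\end{proof}

To bound an expectation without knowing $\Delta_0$, we run \al{TR$q$2H} from
$x_0$ with $\tau=\frac14$ and $T=1,2,4,\ldots$ in turn. We call this the
\emph{restarted} algorithm.

\begin{lemma}\label{restart-l}
Suppose that AS.1--AS.3 hold and that the guesses are valid. Let
$S=16+\vartheta^q\Delta_0/\mu$. The restarted algorithm satisfies
\[
\expect[N_\epsilon]\le C\,S\ln S\,(\ln\ln S)^{q+1},
\]
where $C$ depends only on $q,\varsigma,\nu,\alpha$ and $\gamma$.
\end{lemma}

\begin{proof}
Below, $C$ denotes various constants of this kind. Note that $\ln\ln S\ge1$, and
put $W=S\ln S\,(\ln\ln S)^{q+1}$. For a run with
$T=\lambda S(\ln\ln S)^q$ and $\lambda\ge1$, we have
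\[
\ln(36T)\le C\ln(e\lambda)\ln S,\qquad h+2\le C\ln(e\lambda)\ln\ln S.
\]
By \eqref{constants} and \eqref{params}, the right-hand side of \eqref{horizon}
is then at most $C(\ln(e\lambda))^qS(\ln\ln S)^q$. Hence \eqref{horizon} holds
for all $\lambda\ge\lambda_0$, where $\lambda_0\ge1$ is another such constant.
Moreover, \eqref{cost} is at most $C\lambda(\ln(e\lambda))^2W$.

Let $T_*$ be the first power of two for which $\lambda\ge\lambda_0$, so that
$\lambda<2\lambda_0$ for this run. The bound \eqref{cost} at least doubles when
$T$ doubles, so the runs with $T\le T_*$ make at most $CW$ calls in total. For
$l\ge1$, the run with $T=2^lT_*$ makes at most $C2^l(l+1)^2W$ calls. It
contributes to $N_\epsilon$ only if none of the $l$ preceding runs made a model
call at an approximate minimizer. By Theorem~\ref{list-th}, applied
conditionally to each of them, this has probability at most $4^{-l}$. Therefore
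$\expect[N_\epsilon]\le CW\big(1+\sum_{l\ge1}2^{-l}(l+1)^2\big)$.
\end{proof}

\subsection{Bounding the expected number of evaluations when
\boldmath$\gamma_*>1/2$}\label{half-s}

When accurate values are in the majority, a wrong move can be detected and
undone later, as in the noisy search of \cite{FRPU}. A constant number of calls
per iteration is then enough. The following algorithm uses a guess
$\gamma\in(\frac12,1]$.

\algo{back-a}{The \al{TR$q$B} algorithm (with backtracking)}{
\begin{description}
\item[Step 0: Initialization.] Set $r=\kappa_s/\vartheta$, $D=g(r)/4$ and
$\zeta=D/4$. Let $m$ be the smallest odd integer not below
$\ln(648/\alpha)/(2(\gamma-\frac12)^2)$. Start with a stack containing only
$y_0=x_0$.
\item[Step 1: Step computation.] Let $(y_0,\ldots,y_\ell)$ be the stack. Compute
$s=\mbox{\al{STEP}}(y_\ell,r)$.
\item[Step 2: Function estimation.] Let $F_0$, $F$ and $F^+$ be the medians of
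$m$ new value calls with tolerance $\zeta$ at $x_0$, $y_\ell$ and $y_\ell+s$,
respectively.
\item[Step 3: Stack update.] If $F^+-F_0\le-(\ell+2)D$, push
$y_{\ell+1}=y_\ell+s$. Otherwise, if $\ell\ge1$ and $F-F_0>-\ell D$, pop
$y_\ell$. Go to Step~1.
\end{description}}

\begin{lemma}\label{back-l}
Suppose that AS.1--AS.3 hold and that the guesses are valid, with
$\gamma>\frac12$. The \al{TR$q$B} algorithm satisfies
\[
\expect[N_\epsilon]\le(3m+1)\left[1+\frac4\alpha\Big(1+\frac{\Delta_0}{D}\Big)\right].
\]
\end{lemma}

\begin{proof}
Call an iteration \emph{reliable} if its three medians are within $\zeta$ of the
true values. Both differences in Step~3 then have error at most $D/2$. We make
two observations.
\begin{itemize}
\item[(i)] A point pushed into position $\ell$ by a reliable iteration satisfies
$f(y_\ell)-f(x_0)\le-(\ell+\frac12)D$. Hence $\ell\le\Delta_0/D$, and no
reliable iteration can pop this point.
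\item[(ii)] Suppose that an iteration is reliable, that its model call is
accurate and that $y_\ell$ is not an approximate minimizer. Then it pushes or
pops. This is clear if $\ell\ge1$ and $F-F_0>-\ell D$. Otherwise
$f(y_\ell)-f(x_0)\le-(\ell-\frac12)D$, and Lemma~\ref{step-l} gives
$F^+-F_0\le-(\ell-\frac12)D-4D+\frac12D<-(\ell+2)D$.
\end{itemize}
Among the first $k$ iterations, let $U_k$ count the unreliable ones and $G_k$
those with an accurate model call. Let $k_\epsilon\ge1$ be the number of the
first iteration whose model call is made at an approximate minimizer.

By (i), each pop is unreliable or undoes an unreliable push, so there are at
most $U_k$ pops. Also by (i), the final height $\ell$ is at most
$\Delta_0/D+U_k$. There are thus at most $\Delta_0/D+2U_k$ pushes. If
$k_\epsilon>k$, then (ii) bounds $G_k$ by $U_k$ plus the number of pushes and
pops, so that
\begin{equation}\label{count}
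G_k\le\Delta_0/D+4U_k.
\end{equation}

Consider the process $\exp(4U_k-G_k)$. A model call multiplies it by a factor of
conditional mean at most $1-\alpha(1-e^{-1})\le e^{-\alpha/2}$. Given the past
and this call, \eqref{hoeffding} with $c=\frac12$ shows that the iteration is
unreliable with probability at most $3\alpha/648=\alpha/216$. The value calls
therefore contribute a factor of conditional mean at most
$1+(e^4-1)\alpha/216\le e^{\alpha/4}$. It follows that
$\expect[\exp(4U_k-G_k)]\le e^{-\alpha k/4}$. By \eqref{count} and Markov's
inequality,
\[
\prob[k_\epsilon>k]\le\min\big[1,\exp(\Delta_0/D-\alpha k/4)\big].
\]
Summing over $k\ge0$ and comparing with an integral gives
$\expect[k_\epsilon]\le1+\frac4\alpha(1+\Delta_0/D)$. Each iteration makes
$3m+1$ calls.
\end{proof}

It remains to remove the guesses, which we do by the classical device of
interleaving. For each triple $(a,b,c)$ of positive integers, create two
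processes with $\vartheta=2^a$ and $\alpha=2^{-b}$: the restarted \al{TR$q$2H}
algorithm with $\gamma=\frac13+2^{-c}$, and the \al{TR$q$B} algorithm with
$\gamma=\frac12+2^{-c}$. Give each of them the weight
\[
w=\frac{1}{2\,a(a+1)\,b(b+1)\,c(c+1)}.
\]
The weights of all processes add up to one. The \emph{combined algorithm}
assigns the date $k/w$ to the $k$-th call of a process of weight $w$, and makes
the calls in order of their dates. At most $z$ calls have a date not exceeding
$z$. The $k$-th call of a process of weight $w$ is therefore among the first
$k/w$ calls. The combined algorithm uses none of $\vartheta_f$, $\flow$,
$\alpha_*$ and $\gamma_*$. This brings us to our main result.

\begin{theorem}\label{main-th}
Suppose that AS.1--AS.3 hold with $\alpha_*>0$ and $\gamma_*>\frac13$, and let
\[
S_f=16+\frac{\vartheta_f^q\,(f(x_0)-\flow)}{\mu}.
\]
There is a constant $C$, depending only on $q,\varsigma,\nu,\alpha_*$ and
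$\gamma_*$, such that the combined algorithm satisfies
\begin{equation}\label{main-third}
\expect[N_\epsilon]\le C\,(\ln2\vartheta_f)^2\;S_f\ln S_f\,(\ln\ln S_f)^{q+1}.
\end{equation}
If $\gamma_*>\frac12$, then
\begin{equation}\label{main-half}
\expect[N_\epsilon]\le C\,(\ln2\vartheta_f)^2\;S_f.
\end{equation}
Here $1/\mu=\epsmin^{-(q+1)}$ for choice {\rm(a)} in \eqref{choices}, and
$1/\mu=\max_j\epsilon_j^{-(j+1)}$ for choice {\rm(b)}.
\end{theorem}

\begin{proof}
Take the smallest $a,b,c$ for which the guesses of the restarted \al{TR$q$2H}
process are valid. Then $\vartheta\le2\vartheta_f$, while $b$ and $c$ depend
only on $\alpha_*$ and $\gamma_*$. Hence $S\le2^qS_f$ and
$1/w\le C(\ln2\vartheta_f)^2$. The hitting time of the combined algorithm is at
most $1/w$ times that of this process, counted in its own calls.
Lemma~\ref{restart-l} now gives \eqref{main-third}. If $\gamma_*>\frac12$, the
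same argument applies to the \al{TR$q$B} process with the smallest valid
$a,b,c$. Lemma~\ref{back-l} then gives \eqref{main-half}, because
$\Delta_0/D=8\,q!\,\vartheta^q\Delta_0/(\kappa_s^{q+1}\mu)$.
\end{proof}

For $q=1$, the order $\epsilon_1^{-2}$ cannot be improved by any algorithm in
high dimension, even with exact evaluations \cite[Theorem~2]{CDHS}. In that
case \eqref{main-half} is optimal in $\epsilon_1$, and \eqref{main-third} is
optimal up to its logarithmic factors.

\section{The impact of noise at the threshold for first-order
minimization}\label{lower-s}

We now show that Theorem~\ref{main-th} has no polynomial counterpart for
$\gamma_*=\frac13$. In this section, an \emph{algorithm} is any possibly
randomized rule that chooses each call from the previous answers. It may know
all the constants of the problem. Only the first-order part of
\eqref{approx-min} will be used.

\subsection{A family of branching valleys}

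We build $2^K$ functions of $x=(t,y)\in\R\times\R^K$. Each is obtained by
digging a valley in the same shallow bowl. The valley runs in the direction of
increasing $t$ and makes $K$ successive turns, whose signs are given by
$\sigma\in\{-1,1\}^K$.

Fix a $C^\infty$ function $\omega$ with $\omega=0$ on $(-\infty,0]$, $\omega=1$
on $[1,\infty)$ and $\omega'>0$ on $(0,1)$. Let $M=\max\omega'\ge1$ and
$t_0=12M$. For an integer $K\ge t_0+3$, put $t_1=t_0+K$ and $\lambda=1/K$. With
$e_i$ denoting the coordinate vectors of $\R^K$, define
\begin{align*}
B(x)&=\sqrt{1+\|x\|^2},&
w_\sigma(t)&=2\sum_{i=1}^K\sigma_i\,\omega(t-t_0-i+1)\,e_i,\\
\psi(u)&=\omega(1-\|u\|^2),&
a(t)&=\omega(t+3)+2\lambda\int_{-\infty}^t\omega(z+2)\,\omega(t_1+1-z)\,dz,
\end{align*}
and
\begin{equation}\label{fsigma}
f_\sigma(t,y)=\lambda B(t,y)-a(t)\,\psi(y-w_\sigma(t)).
\end{equation}
The centre line $w_\sigma$ equals $0$ for $t\le t_0$ and $2\sigma$ for
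$t\ge t_1$. On $[t_0+i-1,t_0+i]$ only its $i$-th coordinate moves. The depth $a$
is nondecreasing, and
\begin{equation}\label{depth}
0\le a\le1+2\lambda(t_1+3)\le5,\qquad
a\ge1\ \mbox{ and }\ a'=2\lambda\ \mbox{ on }[-1,t_1].
\end{equation}
The ends of the valleys are the pairwise disjoint sets
\[
\calR_\sigma=\{(t,y):\ t>t_1,\ \|y-2\sigma\|<1\}.
\]
By the \emph{jet} of a function at a point we mean its value and all its
derivatives there.

\begin{lemma}\label{family-l}
There are constants $c>0$ and $K_0$, and for each $q$ a constant $\vartheta_q$,
such that the following hold for all $K\ge K_0$.
\begin{itemize}
\item[\rm(i)] Each $f_\sigma$ satisfies AS.1 with $\vartheta_f=\vartheta_q$.
Moreover, $f_\sigma\ge-5$ and $f_\sigma(0)\le0$.
\item[\rm(ii)] At any point, the $2^K$ functions $f_\sigma$ have at most three
distinct jets.
\item[\rm(iii)] $\|\nabla_x^1f_\sigma(x)\|\ge c/K$ for all
$x\notin\calR_\sigma$.
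\end{itemize}
\end{lemma}

\begin{proof}
Write $u=y-w_\sigma(t)$. Where $\|u\|\ge1$, the jet of $\psi(u)$ vanishes.

(i) The bounds on the values follow from \eqref{depth}. For AS.1, it is enough
to bound the derivatives of orders $2,\ldots,q+1$ along lines of unit speed,
independently of $K$ and $\sigma$. Along such a line, $B$ has the form
$z\mapsto\sqrt{b^2+(z-z_0)^2}$ with $b\ge1$, and its derivatives of each
positive order are uniformly bounded. The same is true for $a$. It is also true
for $u$, because each derivative of $w_\sigma$ has at most one nonzero
coordinate at any $t$. The chain and product rules then bound the derivatives of
$a\,\omega(1-\|u\|^2)$ where $\|u\|<1$.

(ii) If $t\le t_0$, the jet of $w_\sigma$ at $t$ is zero, so all the $f_\sigma$
have the same jet. Otherwise, choose $i\in\ii{K}$ with
$t\in[t_0+i-1,t_0+i]$, or $i=K$ if $t>t_1$. The jet of $f_\sigma$ at $(t,y)$
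depends only on $\sigma_1,\ldots,\sigma_i$. Every $\sigma$ with $\|u\|\ge1$
gives the jet of $\lambda B$. If $\|u\|<1$, then $|y_l-2\sigma_l|<1$ for all
$l<i$, so $\sigma_l$ is the sign of $y_l$. Only $\sigma_i$ is free, which gives
at most two further jets.

(iii) Since $x\notin\calR_\sigma$, one of the following four cases occurs. In
each we bound the norm of the gradient below by $\lambda$ times a positive
constant that depends only on $\omega$.

\emph{Case 1: $\|u\|\ge1$.} The gradient is $\lambda x/B(x)$. Either $t>t_0$, or
$w_\sigma(t)=0$ and $\|y\|\ge1$. Hence $\|x\|\ge1$, and the gradient has norm at
least $\lambda/\sqrt2$.

\emph{Case 2: $\|u\|<1$ and $t\le-1$.} Here $u=y$ and $B\le\sqrt3\,|t|$. Thus
$\partial_tf_\sigma=\lambda t/B-a'\psi\le-\lambda/\sqrt3$.

\emph{Case 3: $\|u\|<1$ and $-1\le t\le t_0$.} Again $u=y$. If
$\psi(y)\ge\frac34$, then
$\partial_tf_\sigma=\lambda(t/B-2\psi)\le-\lambda/2$. Otherwise
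$\|y\|\ge\rho_0$, where $\rho_0\in(0,1)$ solves $\omega(1-\rho_0^2)=\frac34$. The
vector
\[
\nabla_yf_\sigma=\big(\lambda/B+2a\,\omega'(1-\|y\|^2)\big)\,y
\]
then has norm at least $\lambda\rho_0/\sqrt{2+t_0^2}$.

\emph{Case 4: $\|u\|<1$ and $t_0\le t\le t_1$.} Let $v=(1,w_\sigma'(t))$, so
that $\|v\|\le\sqrt{1+4M^2}$. The derivative of $u$ in the direction $v$ is
zero, and therefore
\[
\nabla_x^1f_\sigma(x)[v]=\lambda\,(\chi-2\psi(u)),
\qquad\mbox{where }\ \chi=\frac{t+y^Tw_\sigma'(t)}{B(x)}.
\]
All coordinates of $y$ are at most $3$ in modulus, so
$|y^Tw_\sigma'(t)|\le6M\le t/2$. Also $\|y\|\le1+2\sqrt t$ and $t\ge12$, so
$t\le B(x)\le2+t+2\sqrt t\le2t$. It follows that $\frac14\le\chi\le\frac32$. If
$\psi(u)\le\frac1{16}$ or $\psi(u)\ge\frac78$, we obtain
$|\nabla_x^1f_\sigma(x)[v]|\ge\lambda/8$. Otherwise
$\|\nabla\psi(u)\|\ge c_1$, where
\[
c_1=\min\big\{2\rho\,\omega'(1-\rho^2):\ \rho\in[0,1],\
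\tfrac1{16}\le\omega(1-\rho^2)\le\tfrac78\big\}>0.
\]
Since $a\ge1$ and $\|\nabla B\|\le1$, this gives
$\|\nabla_yf_\sigma\|\ge c_1-\lambda\ge\lambda$ when $K\ge2/c_1$. We may thus
take $K_0=\max[t_0+3,2/c_1]$.
\end{proof}

\subsection{An exponential lower bound}

Part (ii) of the lemma lets an adversary answer exactly one third of the time
without revealing anything about $\sigma$.

\begin{theorem}\label{lower-th}
Let $q\ge1$, and let $\epsilon_1$ be so small that
$K=\lceil c/\epsilon_1\rceil-1$ is at least $K_0$. For every algorithm there are
a function $f$ on $\R^{K+1}$ and a rule for answering calls with the following
properties. Assumptions AS.1 and AS.2 hold with $\vartheta_f=\vartheta_q$,
$x_0=0$ and $f(x_0)-\flow\le5$. Every answer is exact with conditional
probability at least $\frac13$, so that AS.3 holds with
$\alpha_*=\gamma_*=\frac13$. Finally,
\[
\expect[N_\epsilon]\ge2^{K-1}\ge\tfrac14\,2^{c/\epsilon_1}.
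\]
\end{theorem}

\begin{proof}
At each point $x$, list the distinct jets of the functions $f_\sigma$ in order
of first appearance for a fixed ordering of the $\sigma$, and repeat the last
one if needed to obtain three entries. Answer each call at $x$ from an entry
drawn uniformly and independently of the past. For every $\sigma$, this answer
is exact for $f_\sigma$ with conditional probability at least $\frac13$. An
exact value is accurate. Exact derivatives satisfy \eqref{acc-model}, because
then $\Dt_{f,j}(x,d_j)\ge\varsigma\phi_{f,j}^{\delta_j}(x)\ge0$.

The rule does not involve $\sigma$, so a single random sequence of calls
describes the run of the algorithm on all the $f_\sigma$. Let
$N^\sigma\in\{1,2,\ldots,\infty\}$ be the index of the first call made in
$\calR_\sigma$. These sets are disjoint, so the finite $N^\sigma$ are distinct.
The average of $N^\sigma$ over $\sigma$ is therefore at least $2^{K-1}$ in every
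realization, and $\expect[N^\sigma]\ge2^{K-1}$ for some $\sigma$. Since
$\epsilon_1<c/K$, Lemma~\ref{family-l}(iii) places all approximate minimizers of
$f=f_\sigma$ in $\calR_\sigma$. Hence $N_\epsilon\ge N^\sigma$.
\end{proof}

The same example satisfies AS.3 for all $\alpha_*,\gamma_*\le\frac13$. For every
fixed $\alpha_*\in(0,\frac13]$, and also when $\alpha_*=\gamma_*$,
Theorems~\ref{main-th} and \ref{lower-th} thus show that a dimension-free
polynomial bound on $\expect[N_\epsilon]$ exists \emph{if and only if}
$\gamma_*>\frac13$.

A simpler example explains why Theorem~\ref{list-th} returns a list. Answer each
call using $\frac12(x-1)^2$ or $\frac12(x+1)^2$, according to a fair coin. Then
AS.3 holds for both functions with $\alpha_*=\gamma_*=\frac12$. They have no
common approximate minimizer when $\epsilon_1<1$, so no single output can be
correct for each of them with probability above $\frac12$.

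\section{Conclusions and perspectives}\label{concl-s}

The order $\epsilon^{-(q+1)}$ obtained in \cite{BGMT} remains attainable, up to
a factor $|\log\epsilon|^{1+o(1)}$, when almost all models and almost two thirds
of the function values are chosen by an adversary. No control of the wrong
answers is needed, and the extra factor disappears when most function values are
accurate. When the probability of accuracy drops to one third, the worst-case
cost becomes exponential.

Three questions remain open. We do not know whether a logarithmic factor is
necessary for $\frac13<\gamma_*\le\frac12$. Our results do not cover the region
$\gamma_*\le\frac13<\alpha_*$, where better models may compensate for poor
function values. Finally, our algorithms keep the radius and the tolerance fixed
during a run. A version that adapts both to the observed progress, while
retaining the threshold $\frac13$, would be of more practical use.

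\end{document}
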